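\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Competition for Seats Removes the Advantage\\ of Population-Level Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Immorlica, Ligett and Ziani showed that a school that signals strategically places more students than an identical school that reveals its grades. Their university has unlimited capacity, and they asked what happens when seats are scarce. We study this question in a market of many small schools whose estimates of student quality are bounded and atomless. Students are ranked by expected quality, and the value of a seat is continuous and strictly increasing in rank.

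If seat value is convex in rank, the gap between the strategic and revealing schools of a group never grows as more of the group becomes strategic, however heterogeneous the schools are. Among twice continuously differentiable seat values, only convex ones have this property. Strict convexity also makes equilibrium utilities unique. The gap can close well before every school is strategic. For identical schools, under a regularity condition that does not require convexity, we identify a \emph{critical share} of strategic schools. The gap is zero in every equilibrium at or above this share, and positive in every equilibrium below it. We give a condition under which the critical share is less than one, and another under which no share suffices. Finally, a standardized test can undo the effect of competition. For identical schools whose grades induce beliefs with full support, a public pass/fail test leaves a gap that stays bounded away from zero as its accuracy tends to one, even in markets that have no gap without it.
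\end{abstract}

\section{Introduction}

Universities, lenders and employers rarely see raw data about the people they evaluate. The data first pass through an intermediary, such as a school, that has its own stake in the decision. Immorlica, Ligett and Ziani~\cite{ILZ} identified this step as a source of inequality. A \emph{strategic} school pools weaker students with stronger ones under a single recommendation. It thereby gets more students admitted than a \emph{revealing} school, which has equally good students and simply forwards their grades. They also found that a noisy standardized test can widen this disparity, while a sufficiently accurate test removes it when grades are noisy.

In their model the university has unlimited capacity, so the standard for admission does not depend on what schools do. They close by asking how limited capacity would affect inequity. The concern is that strategic schools would take the scarce seats first.

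There is also a force in the other direction. Pooling pays where the reward for expected quality fails to be convex. When seats are scarce, this reward is set by the market, and schools that pool change it. Like arbitrageurs, they may compete away their own profit. If they do, the remaining schools lose nothing by being unable to signal.

In this paper we study these two forces in the assortative market of Ostrovsky and Schwarz~\cite{OS}, to which we add revealing schools and public test scores. Students are ranked by expected quality, and the student of rank $r\in[0,1]$ receives a seat of value $w(r)$. The \emph{gap} is the difference in average seat value between a strategic school and an otherwise identical revealing school.

\paragraph{Summary of contributions}
We assume that schools are small, that their estimates of quality are bounded and atomless, and that $w$ is continuous and strictly increasing.

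In Section~\ref{sec:eq} we show that an equilibrium always exists, and that all utilities are unique if $w$ is strictly convex. Schools may differ arbitrarily in their students, their grades and their access to signaling. Convexity of $w$ says that better seats are scarcer.

In Section~\ref{sec:access} we show that, for convex $w$, extending access within a group never widens that group's gap. For every non-convex $w\in C^2$, there is a market in which it does.

In Section~\ref{sec:close} we characterize when the gap is exactly zero. For identical schools, this happens precisely when the strategic share reaches a critical value $\alpha^*$, possibly infinite. That result needs either strict convexity or a finite-inflection condition. In an explicit example, $\alpha^*=1/2$.

In Section~\ref{sec:test} we show that tests can work against competition. In particular, for identical schools whose grades induce beliefs with full support, the test of~\cite{ILZ} leaves a gap that does not vanish as the test becomes accurate.

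\section{Related work}

Strategic and revealing schools, and the test intervention, come from~\cite{ILZ}, which builds on Bayesian persuasion~\cite{KG}.

The closest other work is that of Ostrovsky and Schwarz~\cite{OS}, in which all schools are strategic. The market of ranked seats is theirs, as is the insight that competition makes placement a convex function of expected quality. They show that equilibria satisfying a connectedness condition all disclose the same ``balanced'' amount of information. Our balanced distribution is theirs, in the case where it reaches the top of the quality range. With revealing schools, placement need not be convex, and this is exactly what produces the gap. Our uniqueness results impose no connectedness condition on equilibria.

Competition among finitely many strategic senders is studied in~\cite{BC,AK,HKB}, and its efficiency in~\cite{DTWZ,BMSW}. Pathak and S\"onmez~\cite{PS} compare sincere and sophisticated participants in school choice, where the strategic variable is a preference list. Recent work on admissions considers competition between universities~\cite{BSZ} and the retaking of tests~\cite{LSZ}. To our knowledge, the dependence of the signaling gap on the share of strategic schools has not been characterized.

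We borrow two techniques. One is the monotonicity argument of Lasry and Lions~\cite{LL} for mean field games. Bayraktar and Zhang~\cite{BZ} observed that smooth convex rank rewards satisfy the required condition, and Lemma~\ref{lem:mono} is a quantitative version of their observation that allows ties. The other is the price-function method of Dworczak and Martini~\cite{DM}.

\section{Model}\label{sec:model}

There is a unit mass of students, who attend a continuum of small schools. Each student has a type $t\in\{0,1\}$. Her school's \emph{estimate} $X\in[0,1]$ is the probability that $t=1$ given everything the school knows.\footnote{Only Theorem~\ref{thm:accurate} uses binary types. Elsewhere $X$ can be any expected quality in $[0,1]$.} Her \emph{public record} $C$ is seen by both the school and the universities. It takes values in a Polish space, and may include the kind of school she attends and a test score.

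Schools belong to groups $i=1,\dots,n$, of masses $\beta_i>0$ summing to one. Group $i$ is described by the joint law of $(C_i,X_i)$. A share $\alpha_i\in[0,1]$ of its schools, drawn independently of these characteristics, is strategic, and the rest are revealing. We say that schools are \emph{identical} if there is one group and $C$ is constant.

We identify distributions with their distribution functions and write $\ip{\varphi}{F}=\int\varphi\,dF$. Let $G_i$ be the law of $X_i$, and let $G=\sum_i\beta_iG_i$.

\begin{assumption}\label{as:G}
Each $G_i$ is atomless, and $G$ has support $[0,1]$.
\end{assumption}

A strategic school commits to a signaling scheme. From the signal and the public record, universities form a posterior mean $Y$. The joint laws of $(C_i,X_i,Y)$ that can arise are those with
\[
\E[X_i\mid C_i,Y]=Y.
\]
Let $\cF_i$ be the set of resulting laws of $Y$. A revealing school sets $Y=X_i$.

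Write $F\preceq G$ if $F$ is a mean-preserving contraction of $G$, that is, if
\[
J_F(x):=\int_0^x\big(G(z)-F(z)\big)\,dz\ge0\quad\text{for all $x$, with equality at }x=1 .
\]
By Strassen's theorem~\cite{St}, this holds if and only if there are $Y\sim F$ and $X\sim G$ with $\E[X\mid Y]=Y$. If $F\preceq G$, and $\varphi$ is either $C^2$ or continuous and convex, integration by parts gives
\begin{equation}\label{eq:parts}
\ip{\varphi}{G-F}=\int_{(0,1)}J_F\,d\varphi' .
\end{equation}

\begin{observation}\label{obs:F}
The set $\cF_i$ is convex and weakly compact, and contains $G_i$. It is contained in $\{F:F\preceq G_i\}$, with equality if $C_i$ is constant.
\end{observation}

Indeed, the joint laws with a given $(C_i,X_i)$-marginal form a compact convex set. The constraint says that $\E[(X_i-Y)\varphi(C_i,Y)]=0$ for all bounded continuous $\varphi$, which is linear and closed. The last claim is Strassen's theorem.

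If the strategic schools of group $i$ induce $F_i\in\cF_i$, the market-wide law of $Y$ is
\begin{equation}\label{eq:H}
H=G+\sum_i\beta_i\alpha_i(F_i-G_i).
\end{equation}
We call such an $H$ \emph{attainable}. Seats of each quality are limited, and better seats go to students with higher $Y$. The student of rank $r\in[0,1]$ receives a seat of value $w(r)$.

\begin{assumption}\label{as:w}
The function $w$ is continuous and strictly increasing, with $w(0)=0$ and $w(1)=1$.
\end{assumption}

Ties are broken uniformly at random. A student with posterior mean $x$ therefore expects the \emph{placement}
\[
Q_H(x)=\int_0^1w\big((1-u)H(x-)+uH(x)\big)\,du .
\]
The total value of the seats is fixed: $\ip{Q_H}{H}=\bar w:=\int_0^1w$.

A school's utility is the average placement of its students, and a small school takes $Q_H$ as given. Its objective and its constraint separate across values of the public record. We may therefore define an \emph{equilibrium} as a profile $(F_i)$ in which each $F_i$ maximizes $\ip{Q}{\cdot}$ over $\cF_i$, where $Q=Q_H$ and $H$ is given by~\eqref{eq:H}. The \emph{gap} of group $i$ is
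\[
\Delta_i=\ip{Q}{F_i-G_i}\ \ge 0 .
\]
This is what the group's revealing schools lose, on average, by lacking access to signaling. With one group, the utilities of strategic and revealing schools are
\begin{equation}\label{eq:U}
U_s=\bar w+(1-\alpha)\Delta,\qquad U_r=\bar w-\alpha\Delta .
\end{equation}
At $\alpha=0$ the placement is $Q_0:=w\circ G$. The corresponding gap $\Delta(0)$ is the gain from signaling against fixed standards, as in~\cite{ILZ}.

We will use the following duality theorem.

\begin{theorem}[Dworczak and Martini~\cite{DM}; Dizdar and Kov\'a\v{c}~\cite{DK}]\label{thm:dual}
If $G$ has support $[0,1]$ and $\varphi$ is Lipschitz, then $\max_{F\preceq G}\ip{\varphi}{F}$ equals the minimum of $\ip{P}{G}$ over continuous convex functions $P\ge\varphi$.
\end{theorem}

\section{The impacts of competition for seats}

We first establish existence and uniqueness. We then study how the gap changes as access widens, and when it reaches zero.

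\subsection{Equilibrium signaling}\label{sec:eq}

\begin{theorem}\label{thm:exist}
Every market has an equilibrium. In every equilibrium $H$ is continuous, and so $Q=w\circ H$ is continuous.
\end{theorem}

The proof is in Appendix~\ref{app:exist}. Ties do not survive, because a school can win a tie by dropping a few weak students from a pool.

The next lemma says that, for convex $w$, moving students toward a set of posteriors makes that move less rewarding. Let
\[
\psi(r,s)=|r-s|\,\big(w(r)+w(s)\big)-2\Big|\int_s^rw\Big| .
\]
For convex $w$, this is twice the area between $w$ and its chord. It is continuous and nonnegative, and it is positive for $r\ne s$ if $w$ is strictly convex.

\begin{lemma}\label{lem:mono}
If $w$ is convex, then for any distributions $H,H'$ on $[0,1]$,
\[
\ip{Q_H-Q_{H'}}{H-H'}\le-\sup_x\psi\big(H(x),H'(x)\big).
\]
\end{lemma}

\begin{proof}
Join the points $(H(x),H'(x))$ into a monotone path $(r,s)$ from $(0,0)$ to $(1,1)$, crossing jumps along straight segments. Parametrize it by $r+s$, so that both coordinates are Lipschitz. By the definition of $Q_H$, the left-hand side equals $\int(w(r)-w(s))\,d(r-s)$.

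Write $w(r)=\int_{[0,1)}(r-k)^+\,\nu(dk)$, where $\nu\ge0$ and $\int(1-k)\,\nu(dk)=1$. Fix $k$ and set $a=r-k$ and $b=s-k$. Almost everywhere along the path,
\[
(a^+-b^+)\,d(a-b)=\tfrac12\,d\big[(a^+-b^+)^2\big]-a^+\mathbf 1[b<0]\,db-b^+\mathbf 1[a<0]\,da .
\]
The first term integrates to zero, because $r=s$ at both ends. By Fubini's theorem, the left-hand side of the lemma is $-\int D_k\,\nu(dk)$, where
\[
D_k=\int(r-k)^+\mathbf 1[s<k]\,ds+\int(s-k)^+\mathbf 1[r<k]\,dr\ \ge0 .
\]
Let $(r_0,s_0)$ be a point of the path, say with $r_0>s_0$, and let $k\in(s_0,r_0)$. After this point, $s$ climbs from $s_0$ to $k$ while $r\ge r_0$. Hence $D_k\ge(r_0-k)(k-s_0)$. Finally, $\int_{(s_0,r_0)}(r_0-k)(k-s_0)\,\nu(dk)=\psi(r_0,s_0)$, as one checks for each function $(\cdot-k)^+$.
\end{proof}

\begin{theorem}\label{thm:law}
Let $w$ be convex. Take any equilibrium at shares $\alpha$, and any equilibrium of the same population at shares $\alpha'$. Then
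\begin{equation}\label{eq:law}
\sum_i\beta_i(\alpha_i-\alpha_i')(\Delta_i-\Delta_i')\le-\sup_x\psi\big(H(x),H'(x)\big).
\end{equation}
If $w$ is strictly convex, then $H$, $Q$ and all utilities are the same in every equilibrium at $\alpha$, and they depend continuously on $\alpha$.
\end{theorem}

\begin{proof}
We have $H-H'=\sum_i\beta_i\big[\alpha_i(F_i-G_i)-\alpha_i'(F_i'-G_i)\big]$. Optimality gives $\ip{Q}{F_i'-G_i}\le\Delta_i$ and $\ip{Q'}{F_i-G_i}\le\Delta_i'$. Therefore
\[
\ip{Q}{H-H'}\ge\sum_i\beta_i(\alpha_i-\alpha'_i)\Delta_i,\qquad
\ip{Q'}{H-H'}\le\sum_i\beta_i(\alpha_i-\alpha'_i)\Delta_i' .
\]
Subtracting and applying Lemma~\ref{lem:mono} proves~\eqref{eq:law}.

Gaps lie in $[0,1]$, so~\eqref{eq:law} implies $\sup_x\psi(H(x),H'(x))\le\max_i|\alpha_i-\alpha_i'|$. For strictly convex $w$, this forces $H=H'$ when $\alpha=\alpha'$. It also forces $H'\to H$ uniformly as $\alpha'\to\alpha$.
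\end{proof}

Without convexity, uniqueness can fail. Appendix~\ref{app:multiple} gives a market with one equilibrium in which all gaps are zero and another in which all gaps are positive.

\subsection{How the gap responds to wider access}\label{sec:access}

\begin{theorem}\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(a)] If $w$ is convex, raising $\alpha_i$ with the other shares fixed never increases $\Delta_i$, whichever equilibria are played. If $w$ is strictly convex, $\Delta_i$ decreases strictly as long as it is positive.
\item[(b)] If $w\in C^2([0,1])$ is not convex, there is a one-group population with an equilibrium for each $\alpha\in[0,1]$ such that the gap is strictly increasing in $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first claim is immediate from~\eqref{eq:law}. For the second, suppose that $\alpha_i<\alpha_i'$ and $\Delta_i=\Delta_i'$. Then~\eqref{eq:law} gives $H=H'$, so all gaps agree in the two equilibria. In both, $\ip{Q}{H-G}$ equals the sum of the gaps weighted by $\beta_j$ and the strategic shares. Hence $\alpha_i\Delta_i=\alpha_i'\Delta_i$, and $\Delta_i=0$.

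(b) Choose a closed interval $I\subset(0,1)$ on which $w''<0$, and a nonzero smooth function $J\ge0$ supported in $I$. Let $G$ be uniform, and put
\[
N=-\varepsilon J',\qquad F=G+N,\qquad H_\alpha=G+\alpha N .
\]
For small $\varepsilon>0$ and all $\alpha\in[0,1]$, the function $H_\alpha$ has positive derivative, it maps $I$ onto $I$, and $(w\circ H_\alpha)''<0$ on $I$. Also $F\preceq G$, with $J_F=\varepsilon J$.

By Strassen's theorem we can take $C\sim F$ and $X\sim G$ with $\E[X\mid C]=C$. Sending no signal then induces $F$. Every feasible $Y$ has $\E[Y\mid C]=C$, so its law $\tilde F$ satisfies $0\le J_{\tilde F}\le\varepsilon J$. By~\eqref{eq:parts}, $F$ is optimal against $w\circ H_\alpha$, and so it is an equilibrium for every $\alpha$. Its gap is $\Delta(\alpha)=\int w(H_\alpha)N'\,dx$, and
\[
\frac{d\Delta}{d\alpha}=\int w'(H_\alpha)NN'\,dx=-\frac12\int w''(H_\alpha)H_\alpha'N^2\,dx>0 .\qedhere
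\]
\end{proof}

\paragraph{Remark (one large school)}
Suppose that there is one group and that the strategic share $\alpha\in(0,1)$ is a single school, which may choose any $F\in\cF$. If $w$ is convex, Lemma~\ref{lem:mono} with $H'=G$ gives $\ip{Q_H}{F-G}\le\ip{Q_0}{F-G}\le\Delta(0)$. So scarcity does not amplify the gap in this case either.

A single university of capacity $c$ corresponds to $w(r)=\mathbf 1[r>1-c]$, which lies outside Assumption~\ref{as:w}. Here the gap is at most $\Delta(0)/(1-\alpha)$, with $\Delta(0)$ read as a supremum. To see this, let $G(\tau)=1-c$. If $Q_H(\tau)>0$, then $Q_H=1$ above $\tau$, so $U_r\ge c$ and the gap is nonpositive. Otherwise $Q_H\le Q_0$, so $U_s\le c+\Delta(0)$, and~\eqref{eq:U} gives the bound.

The factor $1/(1-\alpha)$ is tight. Fix a small $\varepsilon$, keep $G(1/2)=1-c$, and let $G$ approach the law with masses $1-c,\ c-\varepsilon,\ \varepsilon$ at $0,\ 1/2,\ 1$. With $C$ constant, $\Delta(0)\to\varepsilon$. The strategic school can pool a fraction approaching $c+\varepsilon$ of its students just above $1/2$, and all of them are admitted. The gap therefore approaches $\varepsilon/(1-\alpha)$.

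\subsection{Consequences for access to opportunity}\label{sec:close}

We now ask when the gap is exactly zero. Call a continuous distribution $B\preceq G$ \emph{balanced} if $w\circ B$ is convex on $[0,1]$ and affine on every interval where $J_B>0$. This notion depends only on $w$ and $G$. At a zero of $J_B$ we have $B=G$. Thus $w\circ B$ is obtained from $Q_0$ by replacing some arcs with their chords.

Say that the public record of group $i$ is \emph{inconclusive} if, with positive probability, the law of $X_i$ given $C_i$ has support $[0,1]$.

\begin{theorem}\label{thm:equal}
An equilibrium with convex placement exists if and only if some balanced distribution is attainable. In such an equilibrium all gaps are zero. In any other equilibrium, every group with an inconclusive public record has a positive gap.

If $w$ is strictly convex, there is at most one balanced distribution. When it is attainable, it equals $H$ in every equilibrium.
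\end{theorem}

\begin{proof}
Suppose that the equilibrium placement $Q$ is convex. By Jensen's inequality all gaps are zero, so $\ip{Q}{G-H}=0$. By~\eqref{eq:parts}, $Q$ is affine wherever $J_H>0$. Hence $H$ is balanced.

Conversely, let $(F_i)$ attain a balanced $B$, with $F_i=G_i$ whenever $\alpha_i=0$. Put $Q=w\circ B$. By Jensen's inequality, $\ip{Q}{F-G_i}\le0$ for all $F\in\cF_i$. By~\eqref{eq:parts}, $\sum_i\beta_i\alpha_i\ip{Q}{F_i-G_i}=0$. So every $F_i$ is optimal.

Next suppose that $Q$ is not convex. Choose $x<y$ and $\lambda\in(0,1)$ with
\[
Q(\lambda x+(1-\lambda)y)>\lambda Q(x)+(1-\lambda)Q(y).
\]
For each record under which $X_i$ has full support, pool students from small neighborhoods of $x$ and $y$ in the ratio $\lambda:(1-\lambda)$, and reveal the rest. Since $Q$ is continuous, this is strictly better than revealing everyone.

Finally, every balanced distribution is attainable in the market with identical schools, law $G$ and $\alpha=1$. It is therefore an equilibrium distribution of that market. Both uniqueness claims now follow from Theorem~\ref{thm:law}.
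\end{proof}

For identical schools, attainability has a simple form and convexity of $w$ can be dropped. Say that $Q_0$ has \emph{finitely many inflections} if $[0,1]$ splits into finitely many intervals, on each of which $Q_0$ is convex or concave.

\begin{theorem}[Critical share]\label{thm:critical}
Let schools be identical. Suppose that $w$ is strictly convex or that $Q_0$ has finitely many inflections. Then there is at most one balanced distribution $B$. Define
\[
\alpha^*=\min\{\alpha\in[0,1]:\ B-(1-\alpha)G\text{ is nondecreasing}\},
\]
and set $\alpha^*=\infty$ if there is no balanced distribution.
\begin{itemize}
\item If $\alpha\ge\alpha^*$, every equilibrium has $H=B$ and $\Delta=0$.
\item If $\alpha<\alpha^*$, every equilibrium has $\Delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
A balanced $B$ is attainable if and only if $B-(1-\alpha)G$ is nondecreasing. Necessity is clear. For sufficiency with $\alpha>0$, the function $F=(B-(1-\alpha)G)/\alpha$ is a distribution with $J_F=J_B/\alpha$, so $F\in\cF$ by Observation~\ref{obs:F}. For $\alpha=0$, the condition forces $B=G$.

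The public record is inconclusive, by Assumption~\ref{as:G}. For strictly convex $w$, Theorem~\ref{thm:equal} now gives all the claims.

If $Q_0$ has finitely many inflections, Lemma~\ref{lem:compare} shows that an attainable balanced distribution equals $H$ in every equilibrium. Applied at $\alpha=1$, this also shows that there is at most one balanced distribution. The claims about $\Delta$ again follow from Theorem~\ref{thm:equal}.
\end{proof}

In words, the gap closes when the students of the revealing schools fit under the balanced distribution. The strategic schools then fill in the remainder. By~\eqref{eq:U}, revealing schools get less than the market average when $0<\alpha<\alpha^*$, and exactly the average when $\alpha\ge\alpha^*$. In the latter case placement is convex, so more informative grades weakly benefit any single revealing school. In~\cite{ILZ}, they harm it.

Whether a critical share exists depends on the top of the market. If the best seats are too alike, a revealing school wastes its best students, whereas a strategic school uses them to lift others. Let $\ell_a$ be the chord of $Q_0$ over $[a,1]$.

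\begin{lemma}\label{lem:top}
\leavevmode
\begin{enumerate}
\item[(a)] If $\int_a^1(Q_0-\ell_a)\,dG\le0$ for every $a\in[0,1)$, a balanced distribution exists.
\item[(b)] Suppose that all difference quotients of $G$ lie in $[g_-,g_+]\subset(0,\infty)$, and those of $w$ lie in $[l_-,l_+]\subset(0,\infty)$. For identical schools, every balanced distribution is then attainable when $\alpha\ge1-g_-l_-/(g_+l_+)$.
\item[(c)] If $Q_0(x)>x$ for all $x<1$ sufficiently close to $1$, no balanced distribution exists.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:critical}. In the setting of Theorem~\ref{thm:critical}, the hypotheses of (a) and (b) together give $\alpha^*<1$, and the hypothesis of (c) gives $\alpha^*=\infty$.

\paragraph{Example}
Let schools be identical, with
\[
w(r)=r^2,\qquad G(x)=\tfrac53x^{3/2}-\tfrac83x+2\sqrt x .
\]
Take $B(x)=\sqrt x$, so that $w\circ B$ is linear. In terms of $r=\sqrt x$, we have $dG/dB=5r^2-\frac{16}3r+2$. Both laws have mean $1/3$, and $dG/dB-1$ has sign pattern $+,-,+$. So $B\preceq G$, and $B$ is balanced. The maximum of $dG/dB$ is $2$, which gives $\alpha^*=1/2$. The gap falls strictly until half of the schools are strategic, and is zero from then on.

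\section{Intervention: Standardized Test}\label{sec:test}

Competition closes the gap through the pooling that strategic schools do. A public test restricts this pooling, and so it can prevent the gap from closing.

\subsection{Augmented model}

We consider two interventions. In the first, a score $S_i$ that schools already know is \emph{published}. The record $C_i$ becomes $(C_i,S_i)$, and $X_i$ is unchanged.

The second is the \emph{pass/fail test} of~\cite{ILZ}. Start with identical schools whose estimate $X_0$ satisfies Assumption~\ref{as:G} and has mean $p$. Each student receives a public score $S\in\{0,1\}$ that equals her type with probability $\delta\in[1/2,1)$, independently of her grades given her type. Now $C=S$, and $X$ is the posterior given both grades and score. Assumption~\ref{as:G} continues to hold.

\subsection{Impact of a standardized test}

\begin{theorem}\label{thm:publish}
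Publishing scores has the following effects.
\begin{enumerate}
\item[(a)] If all $\alpha_i=0$, no gap increases.
\item[(b)] If an equilibrium with convex placement exists after publication, one also existed before.
\item[(c)] Suppose that $B$ is the only balanced distribution and that
\[
\sum_i\beta_i\alpha_i\,\E\big[\mathrm{Var}(X_i\mid C_i,S_i)\big]<\int x^2\,d(G-B).
\]
Then in every equilibrium after publication, every group whose record remains inconclusive has a positive gap.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\E[X_i\mid C_i,S_i,Y]=Y$, then $\E[X_i\mid C_i,Y]=Y$. So publication shrinks each $\cF_i$. It changes neither $Q_0$ nor the set of balanced distributions. This proves (a), and (b) follows from Theorem~\ref{thm:equal}. After publication, every feasible $F_i$ satisfies
\[
\int x^2\,d(G_i-F_i)=\E(X_i-Y)^2\le\E\big[\mathrm{Var}(X_i\mid C_i,S_i)\big].
\]
Under the hypothesis of (c), $B$ is therefore not attainable, and Theorem~\ref{thm:equal} applies.
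\end{proof}

In the example, $\int x^2\,d(G-B)=8/315$. Suppose that the published score is $X$ plus independent Gaussian noise of variance in $(0,8/315)$. Then the gap is positive at every $\alpha$, including all $\alpha\ge1/2$, where it was zero before.

One might expect the gap at least to become small when a test is nearly perfect. For the pass/fail test, it does not.

\begin{theorem}\label{thm:accurate}
Let $w$ satisfy Assumption~\ref{as:w}, and let $X_0$ be atomless with support $[0,1]$. There are $\gamma>0$ and $\delta_0<1$ such that, under the pass/fail test with any accuracy $\delta\in(\delta_0,1)$, every equilibrium at every $\alpha\in[0,1]$ has $\Delta\ge\gamma$.
\end{theorem}

\begin{proof}
Put $\eta=(1-\delta)/\delta$ and $u=1-p$. All limits are taken as $\eta\to0$, and are uniform over $\alpha$ and over equilibria.

On $\{S=0\}$ we have $X/\eta=X_0/(1-X_0+\eta X_0)$. Also $\Pr[S=0\mid X_0]\to1-X_0$. So for each interval $I\subset[0,\infty)$,
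\[
\Pr[S=0,\ X/\eta\in I]\ \to\ \Lambda(I):=\E\Big[(1-X_0)\,\mathbf 1\Big[\tfrac{X_0}{1-X_0}\in I\Big]\Big].
\]
The measure $\Lambda$ is atomless, has mass $u$, and has support $[0,\infty)$.

Let $Y\sim H$ be the posterior mean of a random student in the market. Since $S$ is public,
\[
\E[Y;S=0]=p(1-\delta)\le\eta,\qquad \E[1-Y;S=1]=(1-p)(1-\delta)\le\eta .
\]
Markov's inequality gives two consequences. First,
\begin{equation}\label{eq:markov}
H(\eta z)\ge\Pr[S=0]-1/z\qquad\text{for all }z>0 .
\end{equation}
Second, the events $\{S=0\}$ and $\{Y\le1/2\}$ differ by probability at most $4\eta$. Since $H$ is continuous, it follows that $\E[Q(Y);S=0]\to\int_0^uw$. A strategic school could reveal its failing students without changing its other signals. Hence
\begin{equation}\label{eq:fail}
\E[Q(X);S=0]\le\E[Q(Y);S=0]=\int_0^uw+o(1).
\end{equation}

Because $w$ is strictly increasing, we can fix $A_1,A_2$ with $\frac1u\int_0^uw<A_1<A_2<w(u)$. Fix $z_1>0$ with $A_1\Lambda([z_1,\infty))>\int_0^uw$. Fix $z_2>\max\{z_1,2/u\}$ with $w(u-2/z_2)\ge A_2$. For small $\eta$, \eqref{eq:fail} and~\eqref{eq:markov} give, respectively,
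\[
Q(\eta z_1)\le A_1,\qquad Q(\eta z_2)\ge A_2 .
\]

Let $k=2/(A_2-A_1)$. Fix $\gamma>0$ with $\Lambda([0,z_1])>k\gamma$ and $\Lambda([(k+1)z_2,\infty))>\gamma$. For small $\eta$, a school can pool a mass $k\gamma$ of failing students with $X\le\eta z_1$ and a mass $\gamma$ of failing students with $X\ge\eta(k+1)z_2$, and reveal everyone else. The pool has mean at least $\eta z_2$. The gain over revealing is at least $k\gamma(A_2-A_1)-\gamma=\gamma$.
\end{proof}

An accurate test separates high types from low types, but it does not order the students within a score. In~\cite{ILZ} this is harmless, since under a sufficiently accurate test those students all receive the same decision. Here they still compete for seats of different value, and the schools' signals decide that competition.

\section{Further discussion and future directions}

The gap compares average placements. Even when it is zero, a student's prospects can depend on whether her school pools her with others. It would be useful to know when competition also equalizes outcomes conditional on quality, in the spirit of the error rates studied in~\cite{ILZ}.

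We have shown that strict convexity suffices for uniqueness, and that uniqueness fails for one non-convex $w$. We do not know whether every non-convex $w$ admits a market with several equilibrium placements. We also do not know whether the placement for identical schools is always unique below the critical share.

Finally, our universities agree on a single ranking. When they value different skills, placement depends on a vector of posterior means. Whether a critical share exists in such markets is open.

\appendix

\section{Missing Lemmas and Proofs -- Existence}\label{app:exist}

\begin{lemma}\label{lem:nudge}
Let $H$ be any distribution on $[0,1]$, and let $F\in\cF_i$. There are $F^k\in\cF_i$ that put no mass on the atoms of $H$ and satisfy $\ip{Q_H}{F^k}\to\ip{w\circ H}{F}$.
\end{lemma}

\begin{proof}
Let $(C,X,Y)$ induce $F$. Put $m=\E[(Y-X)^+\mid C,Y]$ and $\pi=\Pr[X<Y\mid C,Y]$. For $\theta\in(0,1)$, modify the scheme by revealing each student with $X<Y$ independently with probability $\theta$. The remaining students have posterior mean
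\[
Y_\theta=Y+\frac{\theta m}{1-\theta\pi}.
\]
On $\{m=0\}$ we have $Y_\theta=Y=X$ almost surely. Since $X$ is atomless, these students and the revealed students almost surely avoid the atoms of $H$.

On $\{m>0\}$, the value $Y_\theta$ is strictly increasing in $\theta$. The atoms of $H$ are countable, so by Fubini's theorem, for almost every $\theta$, the value $Y_\theta$ almost surely avoids them. Let $\theta\downarrow0$ along such values. Then $Q_H(Y_\theta)=w(H(Y_\theta))\to w(H(Y))$ almost surely, by right-continuity. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We have $Q_H\le w\circ H$, with strict inequality exactly at the atoms of $H$. In an equilibrium, Lemma~\ref{lem:nudge} and optimality give $\ip{w\circ H}{F_i}\le\ip{Q_H}{F_i}$. So no $F_i$ puts mass on an atom of $H$. Neither does any $G_i$, and hence $H$ has no atoms.

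For existence, first rank students by $Y+\varepsilon U$, where $U$ is independent and uniform on $[0,1]$. The placement becomes
\[
Q^\varepsilon_H(x)=\int_0^1w\big(\Pr[Y+\varepsilon U\le x+\varepsilon v]\big)\,dv,\qquad Y\sim H .
\]
It satisfies $\ip{Q_H^\varepsilon}{H}=\bar w$ and $w(H(x-\varepsilon))\le Q^\varepsilon_H(x)\le w(H(x+\varepsilon))$.

The distribution function of $Y+\varepsilon U$ is $(1/\varepsilon)$-Lipschitz. Hence $H\mapsto Q_H^\varepsilon$ is continuous from the weak topology to $C([0,1])$. The best-response correspondence on the compact convex set $\prod_i\cF_i$ therefore has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem~\cite{Gl}, it has a fixed point $(F_i^\varepsilon)$. Call its placement $Q^\varepsilon$.

Let $\varepsilon\to0$ along a sequence for which each $F_i^\varepsilon$ converges to some $F_i\in\cF_i$, and define $H$ by~\eqref{eq:H}. Then $Q^\varepsilon\to Q_H$ at every continuity point of $H$. So $\ip{Q^\varepsilon}{F}\to\ip{Q_H}{F}$ whenever $F$ puts no mass on the atoms of $H$. By optimality and Lemma~\ref{lem:nudge},
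\[
\liminf\ip{Q^\varepsilon}{F_i^\varepsilon}\ \ge\ \sup_{F\in\cF_i}\ip{w\circ H}{F}\ \ge\ \ip{w\circ H}{F_i}\ \ge\ \ip{Q_H}{F_i}.
\]
On the other hand, the total value of the seats is fixed and each $G_i$ is atomless. Thus
\[
\sum_i\beta_i\alpha_i\ip{Q^\varepsilon}{F_i^\varepsilon}
=\bar w-\sum_i\beta_i(1-\alpha_i)\ip{Q^\varepsilon}{G_i}
\ \to\ \sum_i\beta_i\alpha_i\ip{Q_H}{F_i}.
\]
So the preceding inequalities are all equalities when $\alpha_i>0$. For those groups, $F_i$ puts no mass on the atoms of $H$, and it maximizes $\ip{w\circ H}{\cdot}$. Hence $H$ is continuous, $Q_H=w\circ H$, and these $F_i$ are optimal. For groups with $\alpha_i=0$, replace $F_i$ by a maximizer. One exists by compactness, and the replacement does not change $H$.
\end{proof}

\section{Missing Lemmas and Proofs -- The Critical Share}\label{app:critical}

In this appendix schools are identical.

\begin{lemma}\label{lem:price}
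Let $F$ be an equilibrium, with placement $Q$. There is a convex function $P\ge Q$ on $(0,1)$ that equals $Q$ on $\operatorname{supp}F\cap(0,1)$ and is affine on every interval where $J_F>0$.
\end{lemma}

\begin{proof}
Approximate $Q$ uniformly from above by Lipschitz functions. Theorem~\ref{thm:dual} gives continuous convex functions $P_k\ge Q$ with $\ip{P_k}{G}\to\ip{Q}{F}$. By~\eqref{eq:parts},
\[
\ip{P_k-Q}{F}+\int J_F\,dP_k'\ \to\ 0,
\]
and both terms are nonnegative.

A convex function is at least its value at $x$ on one of the intervals $[0,x]$ and $[x,1]$. Hence $0\le P_k(x)\le\ip{P_k}{G}/\min\{G(x),1-G(x)\}$. A subsequence therefore converges, locally uniformly on $(0,1)$, to a convex $P\ge Q$. The first term above gives $P=Q$ on the support of $F$. The second shows that $P$ is affine on each compact interval where $J_F>0$.
\end{proof}

\begin{lemma}\label{lem:compare}
Suppose that $Q_0$ has finitely many inflections. If $B$ is balanced and attainable, then $H=B$ in every equilibrium.
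\end{lemma}

\begin{proof}
We first show that $\{J_B>0\}$ has finitely many components. On a component $(a,b)$, the function $w\circ B$ is the chord of $Q_0$, and $J_B'=G-B$ takes both signs. So $Q_0$ is neither convex nor concave on $[a,b]$. Hence $(a,b)$ contains one of the finitely many inflections.

If $\alpha=0$, then $H=G=B$. Let $\alpha>0$, fix an equilibrium $F$, and take $P$ from Lemma~\ref{lem:price}. Define
\[
N=H-B,\qquad K=J_B-J_H,\qquad f=P-w\circ B .
\]
Then $K$ is $C^1$ with $K'=N$, and both $K$ and $N$ vanish at $0$ and at $1$. We use three facts.
\begin{enumerate}
\item[(i)] We have $f\ge w\circ H-w\circ B$ on $(0,1)$, with equality on $\operatorname{supp}F$.
\item[(ii)] If $x<y$ and $N(x)\le v<N(y)$, then $N(z)=v$ for some $z\in[x,y)\cap\operatorname{supp}F$. Indeed, let $z$ be the last point of $[x,y]$ where $N=v$. The function $\alpha F-N=B-(1-\alpha)G$ is nondecreasing, so $F>F(z)$ immediately to the right of $z$.
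\item[(iii)] The function $f$ is convex on intervals where $J_B>0$, and concave on intervals where $J_H=\alpha J_F>0$. In particular, it is convex where $K>0$ and concave where $K<0$.
\end{enumerate}
Call a component of $\{K<0\}$ a \emph{negative interval}, and a component of $\{K>0\}$ a \emph{positive interval}.

\emph{Negative intervals.} Let $(a,b)$ be one. It contains points $x<y$ with $N(x)<0<N(y)$. By (ii) with $v=N(x)$, and by (i), there is $z\in[x,y)$ with $f(z)<0<f(y)$. Concavity gives $f(a+)<0$. By (i), $N(a)<0$. Hence $a>0$, and a positive interval ends at $a$.

\emph{Positive intervals.} Let $(a,b)$ be one. It contains points $x<y$ with $N(x)>0>N(y)$, and $f(x)>0$ by (i). We claim that $f(z)<0$ for some $z\in(x,b)$. Note that $N(b)\le0$. If $N(b)=0$, apply (ii) on $[y,b]$ with $v=N(y)$. If $N(b)<0$, a negative interval starts at $b$, so $f(b)<0$, and the claim follows by continuity.

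Convexity now gives $f\ge f(x)>0$ on $(a,x]$. Suppose that $N(a)=0$. By (ii), for every small $v>0$ there is a point of $(a,x)\cap\operatorname{supp}F$ where $N=v$. By (i) and the uniform continuity of $w$, the values of $f$ at these points tend to $0$ with $v$. This is a contradiction. So $N(a)>0$. Hence $a>0$, and a negative interval ends at $a$.

\emph{Conclusion.} Suppose that $K$ is not identically zero. Moving left, we obtain an infinite sequence of adjacent intervals of alternating sign, with $N\ne0$ at each common endpoint. At such an endpoint $J_B=J_H$, and this value is positive. Otherwise both functions would have an interior minimum there, which would force $N=0$.

Take a negative interval $(a,b)$ in this sequence that is followed by a positive interval $(b,b')$. We have shown that $f(a)<0$, that $f(b)>0$, and that $f(z)<0$ for some $z\in(b,b')$. So $f$ is not convex on $[a,b')$. Since $J_B>0$ at $a$ and on $[b,b')$, fact (iii) implies that $J_B$ has a zero in $(a,b)$.

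There are infinitely many such negative intervals, and $J_B>0$ on the positive intervals between them. So $\{J_B>0\}$ has infinitely many components, a contradiction. Hence $K\equiv0$ and $H=B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
(a) Take an equilibrium $H=F$ of the market with identical schools, law $G$ and $\alpha=1$. Let $P$ be as in Lemma~\ref{lem:price}. We first recover the structure found in~\cite{OS}.

The support of $H$ is an interval. Otherwise, since $H$ is continuous, it would contain points $x<y<z$ in $(0,1)$ with $P(x)<P(y)=P(z)$, contradicting convexity. The support also starts at $0$. If it started at $y>0$, then $J_H>0$ near $y$. So $P$ would be affine near $y$, with positive slope and $P(y)=0$, contradicting $P\ge Q\ge0$.

Thus the support is $[0,\bar x]$ for some $\bar x$, and $Q=P$ on $(0,\bar x)$. If $\bar x=1$, then $H$ is balanced.

Suppose that $\bar x<1$. Then $J_H>0$ on $[\bar x,1)$, so $\bar x$ lies in a component $(a,1)$ of $\{J_H>0\}$. We have $J_H(a)=0$ and $H(a)=G(a)$. Hence $H$ and $G$ have the same mass and first moment on $[a,1]$. On this component $P$ is affine, with $P(a+)=Q_0(a)$ and $P(\bar x)=1$. So $P>\ell_a$ on $(a,1)$, and
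\[
\int_a^1\ell_a\,dG<\int_a^1P\,dG=\int_a^1P\,dH=\int_{G(a)}^1w=\int_a^1Q_0\,dG .
\]
This contradicts the hypothesis.

(b) All difference quotients of $Q_0$ are at least $g_-l_-$. Replacing arcs with chords preserves this bound, so it also holds for $w\circ B$. For $x<y$ we obtain
\[
B(y)-B(x)\ge\frac{g_-l_-}{l_+}(y-x)\ge\frac{g_-l_-}{g_+l_+}\big(G(y)-G(x)\big).
\]
Hence $B-(1-\alpha)G$ is nondecreasing for the stated values of $\alpha$. As in the proof of Theorem~\ref{thm:critical}, $B$ is then attainable.

(c) If $B$ is balanced, convexity gives $w(B(x))\le x$. Near $1$ we would then have $B<G$, and so $J_B(x)=\int_x^1(B-G)<0$. This contradicts $B\preceq G$.
\end{proof}

\section{Multiple Equilibria Without Convexity}\label{app:multiple}

There are two groups, with constant public records and $\alpha_1=\alpha_2=1$. All masses below are in units of $1/22$ and are spread uniformly over the stated intervals. On the three thirds of $[0,1]$, the measure $\beta_1G_1$ has masses $(0,13,1)$ and $\beta_2G_2$ has masses $(1,0,7)$. Let $w=G^{-1}$. Then $Q_0(x)=x$, so full revelation is an equilibrium in which both gaps are zero.

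For a second equilibrium, let $\beta_1F_1$ have mass $1$ on $[\frac13,\frac7{15}]$ and mass $13$ on $[\frac7{15},\frac35]$. Let $\beta_2F_2$ have mass $8$ on $[\frac35,\frac9{10}]$. The laws $F_1$ and $G_1$ both have mean $11/21$, and $F_2$ and $G_2$ both have mean $3/4$. In each case the density of $G_i-F_i$ has sign pattern $+,-,+$. So $F_i\preceq G_i$. The resulting placement is
\[
Q(x)=\min\Big\{\tfrac52\big(x-\tfrac13\big)^+,\ \tfrac{10}9x,\ 1\Big\}.
\]
Let $P_1(x)=\frac52(x-\frac13)$ and $P_2(x)=\frac{10}9x$. Each $P_i$ is affine, is at least $Q$ on the convex hull of $\operatorname{supp}G_i$, and equals $Q$ on $\operatorname{supp}F_i$. Hence each $F_i$ is optimal, and $\Delta_i=\ip{P_i-Q}{G_i}>0$. The average placement of group~2 is $3/4$ in the first equilibrium and $5/6$ in the second.

\end{document}
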